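# On the speed and the limit of GEMA, an algorithm for integrating inconsistent data

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *Vomlel's algorithm GEMA fits a joint probability distribution to possibly inconsistent low-dimensional distributions by decreasing a weighted sum of I-divergences, the I-aggregate. Vomlel proved that the values of the I-aggregate converge and asked when their limit is the minimum. We show that for every input the values after $n$ cycles are within $O(1/n)$ of their limit. For strictly positive inputs and weights we prove three further results. First, the distributions themselves converge, and the values converge either geometrically or with exact order $1/n$. Second, GEMA started from the uniform distribution reaches the minimum for all such inputs, on all finite state spaces, if and only if the system of index sets is decomposable. Third, one additional multiplication per cycle gives convergence from the uniform distribution to the minimizer of maximal entropy, for every system of index sets.*

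KEYWORDS: *Knowledge integration, Inconsistent data, Iterative proportional fitting, Rate of convergence, Decomposable models*

## 1. Introduction

This paper is about combining low-dimensional probability distributions that may contradict each other. Let $X_i$, $i\in V$, be finitely many variables with finitely many values. An *input set* consists of distributions $P_1,\dots,P_k$, where $P_j$ is defined on the variables indexed by $E_j\subseteq V$, and of weights $w_j\ge0$ with sum 1. We call the input *positive* if all $P_j$ and all $w_j$ are strictly positive. We write $\mathcal E=(E_1,\dots,E_k)$ and denote the marginals of a joint distribution $Q$ by $Q^{E_j}$.

If some joint distribution has the marginals $P_1,\dots,P_k$, the iterative proportional fitting procedure (IPFP) finds one [DEM 40, CSI 75]. For the general case Vomlel [VOM 04] proposed the algorithm GEMA, which aims to minimize the *I-aggregate*

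$$\psi(Q)=\sum_{j:\,w_j>0} w_j\, I(P_j\parallel Q^{E_j}),\qquad I(P\parallel Q)=\sum_x P(x)\log\frac{P(x)}{Q(x)} .$$

EXAMPLE 1. — Take three binary variables and three pairwise distributions with uniform one-dimensional marginals and

$$P_1(X_1\ne X_2)=P_2(X_2\ne X_3)=2\varepsilon,\qquad P_3(X_1\ne X_3)=1-2\varepsilon .$$

This is the test family of [VOM 04]. It is consistent for $\varepsilon=1/6$ and inconsistent for $\varepsilon<1/6$.

The main result of [VOM 04], Theorem 24, says that the values of $\psi$ computed by GEMA converge. It gives no rate, does not show that the distributions converge, and leaves open when the limit is a minimum. Later users of GEMA also note that this last guarantee is missing [BOR 12]. A different procedure for inconsistent inputs was proposed in [ZHA 08].

GEMA is an ECM algorithm in the sense of Meng and Rubin [MEN 93]. The classical theory of such algorithms [WU 83, MEN 93] assumes that the parameters stay in a compact part of the interior of the model. A compactness assumption is also made in [KUN 21], where the smallest divergence between consecutive EM iterates is bounded by $O(1/n)$. For GEMA the limit may have zeros, and then the log-linear parameters diverge. The first phase of GEMA, iterated alone, is an EM algorithm for mixture weights and does converge to a minimizer [CSI 84]. However, it does not preserve factorization, on which the efficiency of GEMA depends.

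Our results allow limits on the boundary. Section 2 recalls the algorithm. In Section 3 we strengthen Vomlel's theorem to the rate $O(1/n)$, with no additional assumption. The remaining sections concern positive inputs. In Section 4 we prove convergence of the distributions for every $\mathcal E$ and show that the rates are sharp. In Section 5 we determine the systems $\mathcal E$ for which the limit is always a minimizer. Section 6 gives a modification that works for every $\mathcal E$. All proofs are collected in the appendix.

## 2. The I-aggregate and GEMA

Fix an initial distribution $Q_0$ such that $Q_0^{E_j}$ is positive wherever $P_j$ is, and let $\Omega$ be its support. All joint distributions below, including minimizers of $\psi$, are distributions on $\Omega$. This is no restriction when $Q_0$ is strictly positive. We write $|P-Q|$ for the $\ell_1$ distance, $\|u\|=\max_\Omega|u|$, and $\langle Q,u\rangle=\sum_xQ(x)u(x)$.

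The values of $x^{E_j}$ partition $\Omega$ into *cells of index $j$*. For such a cell $c$ put $p_c=w_jP_j(c)$, and call $c$ *active* if $p_c>0$. Let $s(Q)$ be the vector of the probabilities $Q(c)$ of the active cells. Let $L$ be the linear span of the indicators of all cells, and let $\mathcal M$ be the set of distributions of the form $Q_0e^u$, $u\in L$. If $\psi(Q)<\infty$, define

$$r_Q=\sum_{c\text{ active}}\frac{p_c}{Q(c)}\,\mathbf 1_c\ \in L .$$

Note that $\langle Q,r_Q\rangle=1$.

DEFINITION 2 ([VOM 04]). — *A cycle of GEMA starts from $Q_{n,0}=Q_n$ and computes $\widetilde Q_n=Q_n\,r_{Q_n}$. For $j=1,\dots,k$ it then sets*

$$Q_{n,j}(x)=Q_{n,j-1}(x)\,\frac{\widetilde Q_n(c)}{Q_{n,j-1}(c)},$$

*where $c$ is the cell of index $j$ containing $x$ and $0/0=0$. Its result is $Q_{n+1}=Q_{n,k}$.*

We abbreviate $r_n=r_{Q_n}$ and call $d_n=\sum_j|Q_{n,j}-Q_{n,j-1}|$ the *length* of the cycle.

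REMARK 3. — We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on the input and on $Q_0$, hence on the limit, but not on $n$. The lemmas and theorems of Sections 2–4 use only that $\Omega$ is a finite set with $k$ partitions into cells.

Two identities follow directly from the definitions. Let $\psi(Q)$ and $\psi(\bar Q)$ be finite, put $\bar r=r_{\bar Q}$ and $\omega(z)=z-1-\log z$, and let $s(R)=s(\bar Q)$. With sums over the active cells,

$$\psi(Q)-\psi(\bar Q)=\langle Q,1-\bar r\rangle+\sum_c p_c\,\omega\!\left(\frac{Q(c)}{\bar Q(c)}\right),\qquad [1]$$

$$\langle R-Q,\ r_Q-\bar r\rangle=\sum_c p_c\,\frac{(Q(c)-\bar Q(c))^2}{Q(c)\,\bar Q(c)} .\qquad [2]$$

Both sums are positive unless $s(Q)=s(\bar Q)$, and both are $\asymp|s(Q)-s(\bar Q)|^2$ when this distance is small. By [1], $\bar Q$ minimizes $\psi$ among the distributions on a set containing its support if and only if $\bar r\le1$ on that set. Moreover, all these minimizers have the same vector $s$.

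LEMMA 4. — *GEMA is well defined, and*

$$\psi(Q_n)-\psi(Q_{n+1})\ge \frac{d_n^2}{2k},\qquad [3]$$

$$|\langle Q_n,(r_n-1)u\rangle|\lesssim d_n\|u\|\quad\text{for all }u\in L,\qquad [4]$$

*with a constant depending only on the cells. For a positive input, $Q_{n,j}\in\mathcal M$, and $\|\log (Q_{n,j}/Q_{n,j-1})\|\lesssim d_n$ whenever $d_n$ is small enough.*

## 3. Speed of convergence for an arbitrary input set

A standard way to get a rate from [3] is an inequality of Łojasiewicz type [ATT 09]. Such an inequality is not automatic here, because the parameters are unbounded. The next lemma provides one. As in the work of Luo and Tseng [LUO 92], the proof uses Hoffman's error bound.

LEMMA 5. — *Fix $\bar Q$ with $\psi(\bar Q)<\infty$. Suppose that $\delta=|s(Q)-s(\bar Q)|$ is small enough and that $|\langle Q,(r_Q-1)u\rangle|\le d\|u\|$ for all $u\in L$. Put $m=Q(\{x:r_{\bar Q}(x)\ne1\})$. Then, with constants independent of $Q$ and $d$,*

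$$|\psi(Q)-\psi(\bar Q)|\ \lesssim\ m+\delta^2\ \lesssim\ d .$$

THEOREM 6. — *For every input set, the vectors $s(Q_{n,j})$ converge to a limit independent of $j$. Every accumulation point of $(Q_n)$ minimizes $\psi$ among the distributions on its own support. The limit $\psi_\infty$ of $\psi(Q_{n,j})$ satisfies*

$$0\le\psi(Q_n)-\psi_\infty=O(1/n).$$

## 4. Convergence of the distributions

For a positive input all cells are active, so $s(Q)$ lists all the marginals $Q^{E_j}$. Part (a) of the next lemma is classical [CSI 75].

LEMMA 7. — *Let the input be positive. Let $\bar Q$ be in the closure of $\mathcal M$, with $\psi(\bar Q)<\infty$ and support $F$.*

*(a) $\bar Q$ is the I-projection of $Q_0$ to $\{R:s(R)=s(\bar Q)\}$, that is, the unique minimizer of $I(R\parallel Q_0)$ on this set. Every $R$ in this set vanishes outside $F$.*

*(b) For $Q\in\mathcal M$ near $\bar Q$ we have $|Q-\bar Q|\asymp|s(Q)-s(\bar Q)|$.*

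*(c) If $d$ is the length of the cycle started at such a $Q$, then $\max_F|r_Q-1|\lesssim d+Q(\Omega\setminus F)\,\|r_Q-1\|$.*

*The constants depend only on $\bar Q$ and the cells.*

THEOREM 8. — *For a positive input, the distributions $Q_{n,j}$ converge to a distribution $Q^\star$ independent of $j$. It is the I-projection of $Q_0$ to the distributions having the marginals of $Q^\star$. Exactly one of the following cases occurs.*

*(a) The support of $Q^\star$ is $\Omega$. Then $Q^\star$ minimizes $\psi$, and $Q_n$ and $\psi(Q_n)$ converge at least geometrically.*

*(b) The support of $Q^\star$ is smaller than $\Omega$. Then*

$$\psi(Q_n)-\psi(Q^\star)\asymp 1/n,\qquad |Q_n-Q^\star|=O(n^{-1/2}).$$

Case (b) gives a precise form of the slow convergence reported in [VOM 04]. It does occur, and the exponent $1/2$ is optimal.

EXAMPLE 9. — In Example 1 take $\varepsilon=1/6$, equal weights and uniform $Q_0$, so that $\psi(Q_0)<0.057$. The limit $Q^\star$ is invariant under flipping all three variables. If $\alpha_1,\alpha_2,\alpha_3$ are its three disagreement probabilities, the four pairs of opposite states have probabilities

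$$\tfrac{\alpha_1+\alpha_2-\alpha_3}2,\quad \tfrac{\alpha_1-\alpha_2+\alpha_3}2,\quad \tfrac{-\alpha_1+\alpha_2+\alpha_3}2,\quad 1-\tfrac{\alpha_1+\alpha_2+\alpha_3}2 .$$

At the input values these are $0,\frac13,\frac13,\frac13$, so the input is fitted exactly by a distribution on six states. Suppose that one of the last three probabilities vanished for $Q^\star$. Then the $\alpha_j$ would differ from the input values by at least $2/3$ in total, and Pinsker's inequality would give $\psi(Q^\star)\ge 8/81>\psi(Q_0)$, which is impossible.

So the support of $Q^\star$ contains the six states, and $\psi(Q^\star)=0$ by Theorem 6. Hence case (b) holds with $r_{Q^\star}\equiv1$. By [1] and Lemma 7(b),

$$\psi(Q_n)\asymp 1/n,\qquad |Q_n-Q^\star|\asymp n^{-1/2}.$$

## 5. When GEMA minimizes the I-aggregate

Since $\psi$ is convex, all its local minima are global. Nevertheless, GEMA can converge to a boundary point that is not a minimizer. The idea is that one class of vanishing states dominates the updates and drags down other states, even where $\psi$ would profit from more mass. It was suggested by the role of support vectors in gradient descent on separable data [SOU 18]. To build a suitable face of the model we use a subadditive function on a group, a device of Gomory and Johnson [GOM 72].

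Let $A=\mathbb Z_3\times\mathbb Z_{12}$, with $\mathbb Z_3=\{0,1,-1\}$, and let $|b|_m$ be the distance from $b$ to $m\mathbb Z$. Define real functions on $A$ by

$$\nu(0,b)=|b|_{12},\qquad \nu(\pm1,b)=3+|b|_6,\qquad \chi(e,b)=e .$$

For $q\ge3$, a *group model* is the set

$$\Omega=\{a\in A^q: a_1+\dots+a_q=0\}$$

with $k$ partitions, as allowed by Remark 3. Each partition either is given by the value of one coordinate or has the single cell $\Omega$, and every coordinate is used at least once. The family $\mathcal M$ is the one generated by the uniform distribution. Put

$$f(a)=\sum_{i<q}\nu(a_i)-\nu(-a_q),\qquad g(a)=\sum_{i<q}\chi(a_i)-\chi(-a_q).$$

Both functions belong to $L$. Under $a\mapsto-a$, $f$ is even and $g$ is odd.

LEMMA 10. — *The sets $F=\{f=0\}$, $G=\{f=2\}$ and $B=\{f\ge3\}$ are nonempty and cover $\Omega$. The function $g$ vanishes on $F\cup G$, and $f=g=3$ at some point. Every cell meets $F$. The functions in $L$ that vanish on $F$ are exactly the linear combinations of $f$ and $g$.*

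Fix positive weights, and let $\bar Q$ be uniform on $F$. It is the limit of the even distributions in $\mathcal M$ proportional to $e^{-tf}$ as $t\to\infty$. Put $\ell=f-2g$. Since $\langle\bar Q,\ell\rangle=0$, we can write $\ell=\sum_j\ell_j$, where $\ell_j$ is constant on the cells of index $j$ and $\langle\bar Q,\ell_j\rangle=0$. Choose $\eta_0>0$ so small that

$$P_j^\eta(c)=\bar Q(c)\,\bigl(1-\eta\,\ell_j(c)/w_j\bigr)$$

is a positive input for all $\eta\in[0,\eta_0]$. For this input $r_{\bar Q}=1-\eta\ell$, which takes the value $1+3\eta$. Hence $\bar Q$ is not a minimizer when $\eta>0$.

LEMMA 11. — *There is a relatively open set $U\subseteq\mathcal M$, containing all even members of $\mathcal M$ close enough to $\bar Q$, such that for every $\eta\in[0,\eta_0]$ GEMA with input $P^\eta$ converges to $\bar Q$ from every point of $U$.*

The system $\mathcal E$ is *decomposable* if its members can be arranged in a junction tree. This is equivalent to the recursive definition in [VOM 04]. Every other system contains a group model in the following sense.

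LEMMA 12. — *If $\mathcal E$ is not decomposable, there are finite state spaces for the variables and a group model whose distributions and inputs lift to joint distributions and to inputs on $\mathcal E$. The lifting is continuous, commutes with GEMA, and preserves $\psi$, strict positivity and the uniform distribution.*

We can now answer Vomlel's question for positive inputs.

THEOREM 13. — *Fix $\mathcal E=(E_1,\dots,E_k)$, in any order, and any positive weights.*

*(a) Let $\mathcal E$ be decomposable. For all finite state spaces and all strictly positive $P_1,\dots,P_k$ and $Q_0$, GEMA converges at least geometrically to the I-projection of $Q_0$ to the set of minimizers of $\psi$. If $Q_0$ is a product of functions of the $x^{E_j}$, for instance uniform, the limit is the minimizer of maximal entropy.*

*(b) Let $\mathcal E$ not be decomposable. Then there are finite state spaces and strictly positive $P_1,\dots,P_k$ for which GEMA, started from the uniform distribution, converges to a distribution that is not even a local minimizer of $\psi$.*

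## 6. A modification of GEMA

The failure can be removed by a step of the exponentiated gradient method [KIV 97, LI 17]. After each cycle, replace the current distribution $Q$ by

$$\frac{Q\,e^{\lambda r_Q}}{\langle Q,e^{\lambda r_Q}\rangle},\qquad \lambda=\Bigl(2\sum_jw_j\max\frac{P_j}{Q^{E_j}}\Bigr)^{-1}.\qquad [5]$$

This multiplies the potential on $E_j$ by $\exp(\lambda w_jP_j/Q^{E_j})$. Factorization is preserved, and the junction tree implementation of [VOM 04] needs one more propagation per cycle. The reason why the step helps is known for Bregman gradient methods, whose limits are critical points under suitable assumptions; see, for example, [CHE 26].

THEOREM 14. — *For every $\mathcal E$ and every positive input, GEMA with step [5] converges to the I-projection of $Q_0$ to the set of minimizers of $\psi$, and $\psi(Q_n)-\min\psi=O(1/n)$. If $Q_0$ is uniform, the limit is the minimizer of maximal entropy.*

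## 7. Conclusions

The values computed by GEMA always converge at rate $O(1/n)$, and this order cannot be improved. For positive inputs the distributions converge as well, and decomposability is exactly the condition on $\mathcal E$ under which the uniform start always leads to a minimizer.

The constants in our rates are not uniform over inputs. For inputs with zeros we prove convergence of the probabilities of the active cells, but not of the joint distributions. The proof of Theorem 13(b) shows that GEMA fails either for $P^0$ or for all $P^\eta$ with small $\eta>0$, without deciding which.

## A. Proofs

We use Pinsker's inequality $I(P\parallel Q)\ge\frac12|P-Q|^2$ and Hoffman's bound [HOF 52]. The latter says that the distance from a point to the solution set of a solvable finite system of linear equations and inequalities is at most a constant times the largest violation at that point. The constant depends only on the matrix of the system, not on its right-hand side. Below, $C$ and $\gamma$ are positive constants that may change from line to line.

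PROOF OF LEMMA 4. — Write $Q=Q_n$ and $\widetilde Q=\widetilde Q_n$. By induction on $j$, $Q_{n,j}$ is positive wherever $\widetilde Q$ is, and $Q_{n,j}(c)=\widetilde Q(c)$ for cells of index $j$. Since $\widetilde Q(c)\ge p_c$, active cells keep positive probability. So the algorithm is well defined.

Let $Q'$ be any distribution that is positive wherever $\widetilde Q$ is. Jensen's inequality gives $\log\frac{Q'(c)}{Q(c)}\ge\sum_{x\in c}\frac{Q(x)}{Q(c)}\log\frac{Q'(x)}{Q(x)}$ for active $c$. Summing with weights $p_c$, we get, as in [VOM 04],

$$\psi(Q)-\psi(Q')\ge\langle Qr_Q,\log(Q'/Q)\rangle .\qquad [6]$$

For $Q'=Q_{n+1}$ the right side equals $\sum_jI(Q_{n,j}\parallel Q_{n,j-1})$. The inequalities of Pinsker and Cauchy–Schwarz now give [3].

For a cell $c$ of index $j$ we have $\langle Q,(r_n-1)\mathbf 1_c\rangle=Q_{n,j}(c)-Q(c)$, which is at most $d_n$ in absolute value. Every $u\in L$ is a combination of cell indicators with coefficients $O(\|u\|)$, so [4] follows. The last assertion follows from $\widetilde Q(c)\ge p_c>0$ and $|\widetilde Q(c)-Q_{n,j-1}(c)|\le d_n$. ■

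PROOF OF LEMMA 5. — The first inequality follows from [1]. Put $r=r_Q$, $\bar r=r_{\bar Q}$ and $u=r-\bar r\in L$, so that $\|u\|\lesssim\delta$. For small $\delta$, the function $|r-1|$ is bounded, and it is bounded away from zero on $\{\bar r\ne1\}$. Hence

$$m\lesssim\langle Q,(r-1)^2\rangle\lesssim d .$$

It follows that

$$\langle Q,u^2\rangle=\langle Q,(r-1)u\rangle-\langle Q,(\bar r-1)u\rangle\lesssim\delta(d+m)\lesssim\delta d .$$

Call $Z\subseteq\Omega$ *feasible* if some distribution $R$ on $Z$ has $s(R)=s(\bar Q)$. By compactness there is $\beta\in(0,1)$ such that $|s(R)-s(\bar Q)|\ge\beta$ for all distributions $R$ on infeasible sets. Put $\alpha=\beta/(4k|\Omega|)$ and $Z=\{x:Q(x)\ge\alpha\}$. Conditioning $Q$ on $Z$ changes $s(Q)$ by at most $\beta/2$. So $Z$ is feasible if $\delta<\beta/2$, and then the system

$$0\le R\le Q/\alpha,\qquad \textstyle\sum_xR(x)=1,\qquad s(R)=s(\bar Q)$$

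is solvable. Its matrix does not depend on $Q$, and $Q$ violates it by at most $\delta$. Hoffman's bound gives a solution $R$ with $|R-Q|\lesssim\delta$.

Since $|R(x)-Q(x)|\le Q(x)/\alpha$, we have $\sum_{Q(x)>0}(R(x)-Q(x))^2/Q(x)\lesssim\delta$. By [2] and the Cauchy–Schwarz inequality,

$$\delta^2\lesssim\langle R-Q,u\rangle\lesssim\sqrt\delta\,\sqrt{\delta d}.$$

Thus $\delta^2\lesssim d$. ■

PROOF OF THEOREM 6. — By [3], $\psi(Q_n)$ is nonincreasing and $d_n\to0$. Up to a constant, $\psi(Q)$ is the sum of the nonnegative terms $-p_c\log Q(c)$. Hence the entries of $s(Q_n)$ are bounded away from zero and $r_n$ is bounded. By [4], $\langle Q_n,(r_n-1)^2\rangle\to0$.

Every accumulation point $\bar Q$ therefore has $r_{\bar Q}=1$ on its support. By [1], it minimizes $\psi$ on that support, and the support determines $s(\bar Q)$. So the bounded sequence $s(Q_n)$ has finitely many accumulation points. Its increments tend to zero, so it converges. Since $|Q_{n,j}-Q_n|\le d_n$, the vectors $s(Q_{n,j})$ have the same limit.

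Fix an accumulation point $\bar Q$ and put $\Delta_n=\psi(Q_n)-\psi(\bar Q)\ge0$. For large $n$, [4] and Lemma 5 give $\Delta_n\lesssim d_n$. Then [3] gives $\Delta_{n+1}\le\Delta_n-\gamma\Delta_n^2$. Thus $1/\Delta_{n+1}\ge1/\Delta_n+\gamma$ as long as $\Delta_{n+1}>0$, and $\Delta_n=O(1/n)$. ■

PROOF OF LEMMA 7. — (a) Let $R_i=Q_0e^{u_i}\in\mathcal M$ tend to $\bar Q$, and let $s(R)=s(\bar Q)$. Then $\langle R,u_i\rangle=\langle\bar Q,u_i\rangle$, so

$$I(R\parallel Q_0)-I(\bar Q\parallel Q_0)=I(R\parallel R_i)-I(\bar Q\parallel R_i)\longrightarrow I(R\parallel\bar Q).$$

The left side is finite and does not depend on $i$. Both assertions follow.

(b) Put $\delta=|s(Q)-s(\bar Q)|\le k|Q-\bar Q|$. Hoffman's bound gives a distribution $R$ with $s(R)=s(\bar Q)$ and $|R-Q|\lesssim\delta$. By (a), $Q(\Omega\setminus F)\lesssim\delta$.

The restrictions to $F$ of the functions in $L$ form a finite-dimensional space. It is closed, so it contains $\log(Q/\bar Q)|_F$. Each of its members $v$ extends to some $u\in L$ with $\|u\|\lesssim\max_F|v|$. Extend $\log(Q/\bar Q)|_F$ in this way and put $b=\max_{x\in F}|Q(x)-\bar Q(x)|$. Then $\|u\|\lesssim b$ and

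$$b^2\le\sum_F(Q-\bar Q)u=\langle Q-\bar Q,u\rangle-\sum_{\Omega\setminus F}Qu\lesssim b\delta .$$

Hence $|Q-\bar Q|\lesssim\delta$.

(c) Now let $b=\max_F|r_Q-1|$, and extend $(r_Q-1)|_F$ to $u\in L$ with $\|u\|\lesssim b$. Since $Q$ is bounded away from zero on $F$, [4] gives

$$b^2\lesssim\sum_FQ(r_Q-1)u\lesssim b\,\bigl(d+Q(\Omega\setminus F)\|r_Q-1\|\bigr).\quad■$$

PROOF OF THEOREM 8. — All accumulation points lie in the closure of $\mathcal M$, and they have the same marginals by Theorem 6. By Lemma 7(a) they coincide and equal the stated I-projection $Q^\star$. Let $F$ be its support and $r^\star=r_{Q^\star}$. For large $n$ put

$$\Delta_n=\psi(Q_n)-\psi(Q^\star),\quad \delta_n=|Q_n-Q^\star|,\quad \varepsilon_n=Q_n(\Omega\setminus F),\quad y_n=Q_n(\{r^\star\ne1\})+\varepsilon_n^2 .$$

Since $r^\star=1$ on $F$, identity [2] and Lemma 7(b),(c) give

$$\delta_n^2\lesssim\langle Q^\star-Q_n,r_n-r^\star\rangle\lesssim\delta_n(d_n+\varepsilon_n).$$

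Together with $\varepsilon_n\le\delta_n$ and Lemma 5, this yields

$$y_n\lesssim d_n,\qquad \Delta_n+\delta_n^2\lesssim y_n+d_n^2 .\qquad [7]$$

By [3], $d_n^2\lesssim\Delta_n-\Delta_{n+1}$. So for some $\gamma\in(0,1)$,

$$\Delta_{n+1}\le(1-\gamma)\Delta_n+y_n .\qquad [8]$$

(a) If $F=\Omega$, then $r^\star\equiv1$ and $y_n=0$. So $Q^\star$ is a minimizer, $\Delta_n$ decays geometrically by [8], and $\delta_n^2\asymp\Delta_n$ by [1].

(b) If $F\ne\Omega$, then $y_n>0$, and $|\log(y_{n+1}/y_n)|\lesssim d_n$ by Lemma 4. By [3] and Theorem 6, for $n\le i\le2n$,

$$\Bigl|\log\frac{y_i}{y_n}\Bigr|\lesssim\sum_{l=n}^{2n-1}d_l\le\sqrt{2kn\Delta_n}=O(1).\qquad [9]$$

Hence $ny_n\lesssim\sum_{l=n}^{2n-1}y_l\lesssim\sum_{l=n}^{2n-1}d_l=O(1)$. Since also $d_n^2\lesssim\Delta_n$, [7] gives $\delta_n^2=O(1/n)$.

It remains to bound $\Delta_n$ from below. Because $y_{n+1}/y_n\to1$, [8] implies that $\Delta_n/y_n$ is bounded. By [9], the bounded sequence $z_n=ny_n$ therefore satisfies

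$$z_{2n}\ge2z_n\exp(-C\sqrt{z_n}).$$

If $z_n\le(\log2/C)^2$, this gives $z_{2n}\ge z_n$. Otherwise it bounds $z_{2n}$ below by a positive constant. So $z_n$ is bounded away from zero along the powers of 2, and by [9] along all large $n$. Finally, [3] and [7] give

$$\Delta_n\gtrsim\sum_{i\ge n}d_i^2\gtrsim\sum_{i\ge n}y_i^2\gtrsim1/n.\quad■$$

PROOF OF LEMMA 10. — For $z,z'\in A$ call $\nu(z)+\nu(z')-\nu(z+z')$ the *defect* of the pair. Both $|b|_6$ and $|b|_{12}$ are subadditive and have the parity of $b$, and $|b|_6\le|b|_{12}\le6$. Consequently:

- if $\chi(z)=\chi(z')\ne0$, the defect is at least 3;
- in all other cases the defect is even and nonnegative, and $\chi(z+z')=\chi(z)+\chi(z')$.

Now $f(a)$ is the sum of the defects of the pairs $(a_1+\dots+a_{i-1},a_i)$ for $2\le i<q$, and $g(a)$ is the analogous sum for $\chi$. So $F$, $G$ and $B$ cover $\Omega$, and $g=0$ on $F\cup G$.

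We describe points by their free coordinates $a_1,\dots,a_{q-1}$, those not mentioned being zero. The point with $a_1=(0,1)$, $a_2=(0,-1)$ is in $G$. The point with $a_1=a_2=(1,0)$ has $f=g=3$. Points with at most one nonzero free coordinate lie in $F$, and they meet every cell.

Let $u\in L$ vanish on $F$. Since $u(0)=0$, we can write $u=\sum_{i<q}u_i(a_i)-\mu(-a_q)$ with $u_i(0)=\mu(0)=0$. Points with one nonzero free coordinate give $u_i=\mu$. Points with two show that $\mu$ is additive on pairs of defect zero.

In particular $6\mu(0,1)=\mu(0,6)=6\mu(0,-1)$. After subtracting a multiple of $\nu$, we may thus assume that $\mu$ vanishes on $\{0\}\times\mathbb Z_{12}$. For $e=\pm1$, the values of $\nu$ at $(e,b)$ and $(e,b+1)$ differ by exactly 1. So one of these elements arises from the other by adding $(0,\pm1)$ with defect zero, and $\mu(e,\cdot)$ is constant. The pair $(1,0),(-1,6)$ has defect zero, so the two constants are opposite. Hence $\mu$ is a multiple of $\chi$. ■

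PROOF OF LEMMA 11. — All constants in this proof are uniform in $\eta\in[0,\eta_0]$.

*Step 1: coordinates.* Let $\Theta$ be the space of tuples $\theta=(\theta_1,\dots,\theta_k)$ in which $\theta_j$ is a function constant on the cells of index $j$, with any fixed norm. Put

$$S\theta=\sum_j\theta_j,\qquad K=\{\theta:S\theta=0\text{ on }F\},\qquad N(\varphi,\theta)=\sum_{i\le j}\langle\bar Q,\varphi_j\theta_i\rangle .$$

For $\theta\in K$ we have $N(\theta,\theta)=\frac12\sum_j\langle\bar Q,\theta_j^2\rangle$. This is positive for $\theta\ne0$, because every cell meets $F$. So there is a unique linear projection $\Pi:\Theta\to K$ with $N(\varphi,\Pi\theta)=N(\varphi,\theta)$ for all $\varphi\in K$. By uniqueness it commutes with the reflection $a\mapsto-a$. For $Q=e^{S\theta}\in\mathcal M$, Lemma 10 lets us define real numbers $t,\tau,J$ by

$$S\Pi\theta=-tf+\tau g,\qquad J=t-2\|g\|\,|\tau| .$$

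The linear map $S-S\Pi$ vanishes on $K$. Therefore $\log Q+tf-\tau g$ is a linear function of $(\log Q)|_F$. It follows that $t$ and $\tau$ are continuous functions of $Q$ alone, that $\tau=0$ for even $Q$, and that near $\bar Q$

$$Q(a)\asymp e^{-tf(a)+\tau g(a)} .$$

Write $\delta=|Q-\bar Q|$ and $\varepsilon=Q(G)\le\delta$. Then $\varepsilon\asymp e^{-2t}$, so $t\to\infty$ as $Q\to\bar Q$.

In Steps 2 and 3 we assume that $J\ge0$ and $\delta\le\rho_0$, where $\rho_0$ is a sufficiently small constant. Then

$$Q(B)\lesssim e^{-5t/2}\lesssim\delta^{1/4}\varepsilon .\qquad [10]$$

*Step 2: the contribution of $G$.* Consider the cycle started at $Q$. Let $d$ be its length, and mark quantities at its end by a prime. Since $r_{\bar Q}=1-\eta\ell$ equals 1 on $F$, every step of the cycle started at $\bar Q$ leaves $\bar Q$ unchanged. The steps are smooth in $(Q,\eta)$ for $Q$ near $\bar Q$, so $d\lesssim\delta$. Put

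$$r=r_Q,\qquad \Delta=\psi(Q)-\psi(\bar Q),\qquad D=\eta\varepsilon+\delta^2,\qquad \Phi=\sum_GQ(1-r).$$

We have $\|r-1\|\lesssim\eta+\delta$, hence $\varepsilon\|r-1\|\lesssim D$. By [10], $\langle Q,\ell\rangle=2\varepsilon+O(Q(B))\ge\varepsilon$. So [1] and Lemma 7(b) give

$$\Delta\gtrsim D\ge\delta^2 .\qquad [11]$$

On the other hand, [1] with $Q$ and $\bar Q$ exchanged gives $\Delta\le\langle Q-\bar Q,1-r\rangle$. In this sum $G$ contributes $\Phi$. By Lemma 7(c), $F$ contributes $O(\delta d+\delta D)$. By [10], $B$ contributes $O(\delta^{1/4}D)$. For small $\rho_0$ we conclude that

$$\Phi\ge\gamma D-C\delta d .\qquad [12]$$

*Step 3: the change of $J$.* Let $e^{h_j}$ be the multiplier in the $j$-th step of the cycle. Then $h=(h_j)\in\Theta$, and $\|h\|\lesssim d$ by Lemma 4. After step $j$ the cells of index $j$ have the same probabilities as under $Qr$. Hence for $\varphi\in K$,

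$$\langle Q,(r-1)S\varphi\rangle=\sum_j\langle Q,\varphi_j(e^{h_1+\dots+h_j}-1)\rangle=N(\varphi,h)+O(\delta d\|\varphi\|).$$

Fix $a^0\in G$. By Lemma 10, $S\varphi$ is zero on $F$ and constant on $G$. So the left side equals $-\Phi\,S\varphi(a^0)+O(\delta^{1/4}D\|\varphi\|)$.

Define $\kappa\in K$ by $N(\varphi,\kappa)=S\varphi(a^0)$ for all $\varphi\in K$. Since $N$ is nondegenerate on $K$, we obtain

$$\Pi h=-\Phi\kappa+O(\delta^{1/4}D+\delta d).$$

The functional $\varphi\mapsto S\varphi(a^0)$ on $K$ is nonzero, and it is invariant under the reflection because $-a^0\in G$. So $\kappa$ is nonzero and even. Thus $S\kappa=\beta f$, where $2\beta=S\kappa(a^0)=N(\kappa,\kappa)>0$.

Up to errors $O(\delta^{1/4}D+\delta d)$, we therefore have $t'-t=\beta\Phi$ and $\tau'-\tau=0$. For small $\rho_0$, [12] and [3] give

$$J'-J\ \ge\ \gamma\delta^2-C\delta d\ \ge\ -\frac{C^2}{4\gamma}d^2\ \ge\ -C_1(\Delta-\Delta')\qquad [13]$$

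with a constant $C_1$.

*Step 4: invariance.* Let $U=\{Q\in\mathcal M:\delta<\rho,\ J>1\}$, where $\rho\le\rho_0$ is a small constant. By Step 1, $U$ is relatively open and contains all even members of $\mathcal M$ near $\bar Q$.

Start GEMA in $U$, and suppose that $\delta_i\le\rho_0$ and $J_i\ge0$ for all $i\le n$. By [11], $\delta_n^2\lesssim\Delta_n\le\Delta_0\lesssim\rho$. Hence $\delta_{n+1}\le\delta_n+d_n\lesssim\sqrt\rho$ and $|\Delta_{n+1}|\lesssim\sqrt\rho$. Summing [13] gives

$$J_{n+1}\ge1-C_1(\Delta_0-\Delta_{n+1})\ge1-C\sqrt\rho .$$

The constants do not depend on $n$. So for small $\rho$ we have $\delta_n\le\rho_0$ and $J_n\ge0$ for all $n$, by induction.

By Theorem 8 the iterates have a limit $Q^\star$. It is within $\rho_0$ of $\bar Q$, so its support contains $F$. Theorem 6 gives $\psi(Q^\star)\le\psi(\bar Q)$, and then [11] forces $\delta_n\to0$. ■

PROOF OF LEMMA 12. — Join two elements of $\bigcup_jE_j$ if they lie in a common $E_j$. By [BEE 83], $\mathcal E$ has a junction tree if and only if this graph is chordal and each of its cliques is contained in some $E_j$. So there is a set of vertices, which we label $W=\{1,\dots,q\}$ with $q\ge3$, that is either a chordless cycle of length at least 4 or a minimal clique contained in no $E_j$.

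Let $\Omega=\{a\in A^q:\sum_i a_i=0\}$. We choose finite abelian groups $\mathbb X_i$ as state spaces and a homomorphism $T$ from $\mathbb X=\prod_i\mathbb X_i$ onto $\Omega$. Variables outside $W$ take values in $\mathbb Z_2$ and are ignored by $T$. Put $H_j=T(\{x:x^{E_j}=0\})$.

*Cycle.* Take $\mathbb X_i=A$ and $(Tx)_i=x_i-x_{i+1}$, with indices modulo $q$. If $E_j\cap W=\{i,i+1\}$, then $H_j=\{a:a_i=0\}$, and every $i$ occurs in this way. Otherwise $|E_j\cap W|\le1$ and $H_j=\Omega$.

*Clique.* Take $\mathbb X_i=\{a\in\Omega:a_i=0\}$ and $Tx=\sum_{i\in W}x_i$. Since $q\ge3$, any two of these subgroups sum to $\Omega$. If $E_j\cap W=W\setminus\{i\}$, then $H_j=\{a:a_i=0\}$, and every $i$ occurs in this way by the minimality of $W$. Otherwise $E_j$ misses at least two elements of $W$ and $H_j=\Omega$.

In both cases the partitions into cosets of $H_1,\dots,H_k$ form a group model. The cell $c$ of index $j$ containing $Tx$ depends only on $x^{E_j}$.

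We describe the lifts by their densities with respect to uniform distributions. Lift $Q$ to the density $|\Omega|\,Q(Tx)$, and $P_j$ to the density $|\Omega|\,P_j(c)/|c|$. Averaging over the variables outside $E_j$ shows that the $E_j$-marginal of the lift of $Q$ has density $|\Omega|\,Q(c)/|c|$. So all ratios of marginals that occur in $\psi$ and in Definition 2 are the same before and after lifting. The assertions follow. ■

PROOF OF THEOREM 13. — (a) The marginals of $Q^\star$ on the sets $E_j$ are strictly positive, because $\psi(Q^\star)<\infty$. Divide their product by the product of the marginals on the separators of a junction tree, and let any variables outside $\bigcup_jE_j$ be independent and uniform. This gives a strictly positive distribution with the same marginals as $Q^\star$.

By Lemma 7(a), $Q^\star$ is strictly positive, so Theorem 8(a) applies. By [1], the minimizers of $\psi$ are exactly the distributions with the marginals of $Q^\star$. If $Q_0$ factorizes, then $\langle R,\log Q_0\rangle$ is constant on this set, and minimizing $I(R\parallel Q_0)$ means maximizing the entropy of $R$.

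(b) By Lemma 12 it suffices to treat a group model. Let $Q_n^\eta$ be the iterates for the input $P^\eta$ and the uniform start. They converge by Theorem 8. If the limit for $\eta=0$ is not a minimizer, then $P^0$ is the required input.

Otherwise this limit has the marginals $P^0_j$, which are those of $\bar Q$. By Lemma 7(a) it equals $\bar Q$. The input $P^0$ and the start are invariant under the reflection, so every $Q_n^0$ is even. Hence $Q_n^0\in U$ for some $n$. For this fixed $n$, the distribution $Q_n^\eta\in\mathcal M$ is continuous in $\eta$. So $Q_n^\eta\in U$ for all small $\eta>0$. By Lemma 11 these runs converge to $\bar Q$, which is not a minimizer for $P^\eta$.

In either case the limit is not a local minimizer, since $\psi$ is convex. ■

PROOF OF THEOREM 14. — Let $Q$ be the result of the cycle started at $Q_n$, let $d_n$ be the length of that cycle, and let $Q_{n+1}$ be the result of [5]. Put $u=r_Q-1$ and $v_n=\langle Q,u^2\rangle$. Then $\langle Q,u\rangle=0$, $\lambda\le\frac12$ and $\|\lambda u\|\le\frac12$. By [6] and the inequality $e^z\le1+z+z^2$ for $|z|\le1$,

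$$\psi(Q)-\psi(Q_{n+1})\ge\lambda v_n-\log\langle Q,e^{\lambda u}\rangle\ge(\lambda-\lambda^2)v_n\ge\lambda v_n/2 .$$

So [3] remains true, and [4] is unaffected. The probabilities of the cells, and hence $\lambda$, stay bounded away from zero. Therefore $v_n\to0$ and $|Q_{n+1}-Q_n|\lesssim d_n+\sqrt{v_n}\to0$.

The proof of Theorem 6 uses only [3], [4] and the vanishing of the increments. It shows that $s(Q_n)$ converges and that $\psi(Q_n)$ is within $O(1/n)$ of its limit. The iterates stay in $\mathcal M$, so by Lemma 7(a) they converge to some $Q^\star$.

By Lemma 4 the multipliers of the fitting steps tend to 1. Hence for every $x\in\Omega$,

$$Q_{n+1}(x)/Q_n(x)\longrightarrow\exp\bigl(\lambda^\star(r_{Q^\star}(x)-1)\bigr),$$

where $\lambda^\star>0$ is the limit of the step sizes. Since $0<Q_n(x)\le1$, this limit is at most 1. So $r_{Q^\star}\le1$ on $\Omega$, and $Q^\star$ minimizes $\psi$ by [1]. Its description as an I-projection, and as the minimizer of maximal entropy for uniform $Q_0$, follows as in Theorem 13(a). ■
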